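\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Price of Tightness for Frames of Low Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether minimizing the projective Riesz $s$-energy is compatible with
exact tightness, and how much coherence tightness costs. We prove an energy
bound for $d+k$ lines in $\R^d$ or $\C^d$ that is attained, for every
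$s\ge0$, in infinitely many dimensions. These minimizers are never tight, and
as $s$ grows they trade tightness for coherence at a constant rate. We also
show that tight Grassmannian frames obey Gerzon's bound for the Naimark
complement, and that the largest factor by which tightness raises the optimal
coherence in dimension $d$ has order $\sqrt{\log d}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Hb$ be $\R$ or $\C$, and let $\Sc(d,N)$ be the set of lists
$X=\{x_i\}_{i=1}^N$ of unit vectors in $\Hb^d$. We identify $X$ with the
$d\times N$ matrix having these columns, and call it a \emph{tight frame} if
$XX^*=\frac NdI_d$. Its \emph{coherence} is
$\xi(X):=\max_{i\ne j}|\langle x_i,x_j\rangle|$. For $N>d$ put
\[
\xi_{d,N}:=\min_{X\in\Sc(d,N)}\xi(X),\qquad
\tau_{d,N}:=\min_{X\in\Sc(d,N),\ X\text{ tight}}\xi(X).
\]
Configurations attaining $\xi_{d,N}$ are called \emph{Grassmannian frames}.
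Throughout the paper,
\[
k:=N-d .
\]

Chen, Hardin and Saff \cite{CHS} proposed to look for tight frames of low
coherence by minimizing the \emph{projective Riesz $s$-energy}
\begin{equation}\label{equ:energy}
E_s(X):=\sum_{i\ne j}f_s\bigl(|\langle x_i,x_j\rangle|^2\bigr),\qquad
f_s(u):=\begin{cases}-\log(1-u),&s=0,\\ (1-u)^{-s/2},&s>0.\end{cases}
\end{equation}
They proved that for fixed $d$ and $N\to\infty$ the minimizers are nearly
tight and, if $s$ is large enough, well separated. In their computations,
raising $s$ lowers the coherence but spoils the tightness, and their
algorithm ends with a separate step that restores it. This suggests a
question.

\begin{quote}
\emph{Is the conflict between tightness and coherence a property of the true
minimizers, and what does exact tightness cost?}
\end{quote}

The known exact solutions do not decide this. For $d\ge3$, the minimizers of
\eqref{equ:energy} that we know from the literature are universally optimal
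configurations \cite{CK,CW}, such as equiangular tight frames, and these do
not move with $s$. For the packing problem, Benedetto and Kolesar \cite{BK}
found that $\tau_{3,5}>\xi_{3,5}$ over $\R$. The constant $\tau_{d,N}$ was
studied by Haas and Casazza \cite{HC}, and by Casazza, Campbell and Tran
\cite{CCT}, who discuss $d+2$ real vectors.

The work closest to ours is that of Bukh and Cox \cite{BC}. They bounded
$\xi_{d,d+k}$ by passing to the kernel of $X$, and attained their bound by
blowing up a maximal equiangular tight frame in $\Hb^k$. Glazyrin \cite{G}
extended their method and their examples to the energies
$\sum|\langle x_i,x_j\rangle|^p$. Both arguments use the homogeneity of the
potential, which the Riesz kernel lacks.

Our answer has three parts.

\begin{itemize}
\item We prove a lower bound for $E_s$ and find all cases of equality. This
solves the minimization problem for every $s\ge0$ in infinitely many
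dimensions, and shows that the observed trade-off is real. See
Theorems~\ref{thm:main} and~\ref{thm:tradeoff}.

\item We show that tightness is impossible when $k\ge2$ is small compared
with $d$. For $d\ge3$, a tight Grassmannian frame must have
$N\le k(k+1)/2$ over $\R$ and $N\le k^2$ over $\C$. A weaker restriction
holds for all local minimizers of $E_s$. See Theorems~\ref{thm:gerzon}
and~\ref{thm:finite}.

\item We show that $\sup_N\tau_{d,N}/\xi_{d,N}$ has order $\sqrt{\log d}$,
whereas for fixed $d$ and $N\to\infty$ tight frames reach the best possible
separation up to a factor $1-o(1)$. See Theorems~\ref{thm:price}
and~\ref{thm:free}.
\end{itemize}

\section{Frame and energy background}

We write $g_{ij}:=x_i^*x_j$ for the entries of $X^*X$, and $J_m$ for the
$m\times m$ matrix of ones. Two configurations are \emph{equivalent} if they
differ by a unitary map, a permutation, and unimodular factors on the
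vectors.

A tight frame $X\in\Sc(d,N)$ has a \emph{Naimark complement}, that is, a
tight frame $Y\in\Sc(k,N)$ with $\frac dNX^*X+\frac kNY^*Y=I_N$. The range
of $Y^*$ is $\ker X$, and
\begin{equation}\label{equ:naimark}
g_{ij}=-\frac kd\,y_i^*y_j\quad(i\ne j),\qquad\text{so that}\qquad
\tau_{d,N}=\frac kd\,\tau_{k,N};
\end{equation}
see \cite[Theorem 4]{HC}.

\begin{theorem}[Welch, \cite{W}]\label{thm:welch}
Let $q\ge1$ be an integer and $R=\binom{d+q-1}{q}$. Then
$(N-1)\xi_{d,N}^{2q}\ge N/R-1$. In particular, $\xi_{d,N}^{2q}\ge1/(2R)$ if
$N\ge2R$.
\end{theorem}

For $k\ge2$, let $Z$ be the real dimension of the space of Hermitian
$k\times k$ matrices over $\Hb$, and define $\nu$ as follows:
\[
(Z,\nu):=\begin{cases}\bigl(k(k+1)/2,\ 1/\sqrt{k+2}\bigr),&\Hb=\R,\\
\bigl(k^2,\ 1/\sqrt{k+1}\bigr),&\Hb=\C.\end{cases}
\]
In both cases
\begin{equation}\label{equ:nu}
1+(Z-1)\nu^2=Z/k,\qquad (Z-1)\nu\ge1 .
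\end{equation}
Gerzon's bound says that an equiangular tight frame (ETF) in $\Hb^k$ has at
most $Z$ vectors. An ETF with $Z$ vectors is called \emph{maximal}, and its
coherence is $\nu$. Maximal ETFs exist over $\R$ for $k=2,3,7,23$. Over $\C$
they are known for many $k$, and Zauner conjectured that they exist for all
$k$; see \cite{FM}.

It is convenient to replace $f_s(t^2)$ by
\[
F(t):=\int_0^t r(1-r^2)^{-1-s/2}\,dr,\qquad 0\le t\le1 .
\]
We have $f_s(t^2)=1+sF(t)$ for $s>0$, and $f_0(t^2)=2F(t)$. The derivative
$F'$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. The Legendre
transform $\Psi(w):=\int_0^w(F')^{-1}$ is convex, and Young's inequality
reads
\begin{equation}\label{equ:young}
F(t)+\Psi(w)\ge tw,\qquad\text{with equality if and only if }w=F'(t).
\end{equation}

\section{An overview of the dual problem}

Young's inequality will turn a lower bound for $E_s$ into an upper bound for
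a $\Psi$-energy of $N$ vectors in $\Hb^k$. The difficulty is that these
vectors need not have equal norms. We first treat the functions
$\sqrt{c+t^2}$, and then show that $\Psi$ is a mixture of them. For a
function $\phi$ put
\[
\Lambda[\phi]:=\frac1Z\,\phi(1)+\Bigl(1-\frac1Z\Bigr)\phi(\nu).
\]
This is the mean of $\phi(|\langle y,y'\rangle|)$ over all ordered pairs from
a maximal ETF, when one exists. By \eqref{equ:nu}, $\Lambda[t^2]=1/k$.

\begin{theorem}\label{thm:dual}
Let $k\ge2$, and let $y_1,\dots,y_N\in\Hb^k$ be vectors of any norms with
$YY^*=\frac NkI_k$. Put $t_{ij}:=|y_i^*y_j|$ and $\psi(t):=\sqrt{c+t^2}$,
where $c>0$. Then
\begin{equation}\label{equ:dual}
\sum_{i,j=1}^N\psi(t_{ij})\le N^2\Lambda[\psi].
\end{equation}
Equality holds if and only if $Y$ is equivalent to $N/Z$ copies of a maximal
ETF.
\end{theorem}

\begin{proof}
Let $p_i:=\|y_i\|^2=t_{ii}$. Then $\sum_ip_i=N$ and
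$\sum_{i,j}t_{ij}^2=N^2/k$. Define
\[
w_i:=\psi(p_i)+\psi(\nu),\qquad
A_{ij}:=\frac{t_{ij}^2-\nu^2}{\sqrt{w_iw_j}} .
\]
The Cauchy--Schwarz inequality gives
$\psi(t_{ij})^2\le c+p_ip_j\le\psi(p_i)\psi(p_j)$, and then
$\psi(t_{ij})+\psi(\nu)\le\sqrt{w_iw_j}$. Since
$t^2-\nu^2=\psi(t)^2-\psi(\nu)^2$, we obtain
\begin{equation}\label{equ:A}
|A_{ij}|\le|\psi(t_{ij})-\psi(\nu)|,\qquad A_{ii}=\psi(p_i)-\psi(\nu).
\end{equation}
As $\psi$ is convex, $\tr A\ge N(\psi(1)-\psi(\nu))>0$.

The matrix $(t_{ij}^2)$ is the Gram matrix of the Hermitian matrices
$y_iy_i^*$, so it has rank at most $Z$. Subtracting the positive semidefinite
matrix $\nu^2J_N$ does not increase the number of positive eigenvalues, and a
congruence preserves it. Thus $A$ has at most $Z$ positive eigenvalues. Their
sum is at least $\tr A$, and therefore
\begin{equation}\label{equ:chain}
\sum_{i,j}\bigl(\psi(t_{ij})-\psi(\nu)\bigr)^2\ge\|A\|_F^2
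\ge\frac{(\tr A)^2}{Z}\ge N^2\Lambda\bigl[(\psi-\psi(\nu))^2\bigr].
\end{equation}
Now $(\psi(t)-\psi(\nu))^2=t^2-2\psi(\nu)\psi(t)+\text{const}$, and
$\sum t_{ij}^2=N^2\Lambda[t^2]$. Hence the inequality between the two ends of
\eqref{equ:chain} is equivalent to \eqref{equ:dual}.

Suppose that equality holds. Strict convexity gives $p_i=1$ for all $i$.
Equality in \eqref{equ:A} then gives $t_{ij}\in\{\nu,1\}$, so the $y_i$ span
equiangular lines. The matrix $A$ is block diagonal, and its nonzero
eigenvalues are proportional to the multiplicities of these lines. Equality
in the middle of \eqref{equ:chain} means that there are $Z$ lines, all of the
same multiplicity. They form a maximal ETF because $Y$ is tight. The converse
is clear.
\end{proof}

\begin{remark}
The limiting case $c=0$ of \eqref{equ:dual} is due to Bukh and Cox \cite{BC}.
Der\k{e}gowska and Lewandowska \cite{DL} used it to give a short proof of
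Gr\"unbaum's conjecture on projection constants. The comparison of trace and
rank comes from those papers. The matrix in \cite{DL} is built from the
homogeneous expression $t_{ij}^2-\nu^2p_ip_j$. Using $t_{ij}^2-\nu^2$, and
counting only the positive eigenvalues, is what lets us take $c>0$.
\end{remark}

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:mix}
For each $s\ge0$ there is a compactly supported probability measure
$\varrho\ne\delta_0$ on $[0,\infty)$ such that
\[
\Psi(w)=\int\frac{\sqrt{1+xw^2}-1}{x}\,d\varrho(x),\qquad w\ge0,
\]
where the integrand is $w^2/2$ at $x=0$.
\end{lemma}

\begin{corollary}\label{cor:dual}
For every $\lambda>0$, Theorem~\ref{thm:dual} remains true, including the
case of equality, with $\psi(t)=\Psi(\lambda t)$.
\end{corollary}

\begin{proof}
For $x>0$ apply Theorem~\ref{thm:dual} with $c=1/(x\lambda^2)$. For $x=0$ the
corresponding statement is the identity $\sum t_{ij}^2=N^2\Lambda[t^2]$. Now
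integrate against $\varrho$. Since $\varrho\ne\delta_0$, equality after
integration forces equality for some $x>0$.
\end{proof}

\section{Exact solutions of the minimal energy problem}

Assume that $k\ge2$ and $N>Z$, and put $m:=N/Z$, which need not be an
integer. Define $a=a_s$ and $b=b_s$ in $(0,1)$ by
\begin{equation}\label{equ:ab}
(m-1)a+(N-m)\nu b=1,\qquad
\frac{b}{(1-b^2)^{1+s/2}}=\frac{\nu a}{(1-a^2)^{1+s/2}} .
\end{equation}
The second equation is $F'(b)=\nu F'(a)$. It makes $b$ a continuous
increasing function of $a$ that runs from $0$ to $1$. The left side of the
first equation then increases from $0$ to $(m-1)+m(Z-1)\nu$, which exceeds
$1$ by \eqref{equ:nu}. So \eqref{equ:ab} has exactly one solution.

\begin{theorem}[Minimal energy]\label{thm:main}
Let $s\ge0$, $k\ge2$ and $N>Z$. Every $X\in\Sc(d,N)$ satisfies
\begin{equation}\label{equ:main}
E_s(X)\ge N\bigl[(m-1)f_s(a_s^2)+(N-m)f_s(b_s^2)\bigr].
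\end{equation}
The bound is attained if and only if $m$ is an integer and $\Hb^k$ contains a
maximal ETF. In that case the minimizers of $E_s$ are, up to equivalence,
exactly the configurations with Gram matrix
\begin{equation}\label{equ:gram}
I_N-a_s\,I_Z\otimes(J_m-I_m)-b_s\,S\otimes J_m ,
\end{equation}
where $I_Z+\nu S$ is the Gram matrix of a maximal ETF in $\Hb^k$.
\end{theorem}

\begin{proof}
Since $\dim\ker X\ge k$, there is a $k\times N$ matrix $Y$ with $XY^*=0$ and
$YY^*=\frac NkI_k$. We keep the notation $t_{ij}$, $p_i$ of
Theorem~\ref{thm:dual}. From $\tr(X^*XY^*Y)=0$ we get
\begin{equation}\label{equ:trace}
N=\sum_ip_i=-\sum_{i\ne j}g_{ij}\,y_j^*y_i\le\sum_{i\ne j}|g_{ij}|\,t_{ij}.
\end{equation}
Put $\lambda:=F'(a)$, so that $\lambda\nu=F'(b)$. Then
\begin{align*}
\sum_{i\ne j}F(|g_{ij}|)
&\ge\lambda N-\sum_{i,j}\Psi(\lambda t_{ij})+\sum_i\Psi(\lambda p_i)\\
&\ge\lambda N-N\bigl[m\Psi(\lambda)+(N-m)\Psi(\lambda\nu)\bigr]+N\Psi(\lambda)\\
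&=N\bigl[(m-1)F(a)+(N-m)F(b)\bigr].
\end{align*}
The first line uses \eqref{equ:young} and \eqref{equ:trace}. The second uses
Corollary~\ref{cor:dual} and the convexity of $\Psi$. The third uses
$\Psi(\lambda)=\lambda a-F(a)$, $\Psi(\lambda\nu)=\lambda\nu b-F(b)$ and
\eqref{equ:ab}. This proves \eqref{equ:main}.

Suppose that equality holds. By Corollary~\ref{cor:dual}, $m$ is an integer
and $Y$ is equivalent to $m$ copies of a maximal ETF. After applying the same
permutation and the same unimodular factors to $X$ and $Y$, we have
$Y^*Y=(I_Z+\nu S)\otimes J_m$. For $i\ne j$, equality in \eqref{equ:young}
gives $|g_{ij}|=a$ when $t_{ij}=1$ and $|g_{ij}|=b$ when $t_{ij}=\nu$.
Equality in \eqref{equ:trace} makes $g_{ij}$ a negative multiple of
$y_i^*y_j$. Hence $X^*X$ is the matrix \eqref{equ:gram}.

Conversely, by \eqref{equ:nu} the eigenvalues of $S$ are $(Z-1)\nu$ and
$-1/\nu$, with multiplicities $k$ and $Z-k$. By \eqref{equ:ab}, the
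eigenvalues of \eqref{equ:gram} are therefore
\begin{equation}\label{equ:spec}
0\ \ (k\text{ times}),\qquad \frac{Nb}{k\nu}\ \ (Z-k\text{ times}),\qquad
1+a\ \ (N-Z\text{ times}).
\end{equation}
So \eqref{equ:gram} is positive semidefinite of rank $d$ with unit diagonal.
It is the Gram matrix of some $X\in\Sc(d,N)$, and this $X$ attains
\eqref{equ:main}.
\end{proof}

For every $m\ge2$ and $s\ge0$, the theorem determines the optimal
configurations of $3m$, $6m$, $28m$ and $276m$ real lines in dimensions
$3m-2$, $6m-3$, $28m-7$ and $276m-23$, respectively. It also covers $k^2m$
lines in $\C^{k^2m-k}$ whenever $\C^k$ contains a maximal ETF.

\begin{remark}
By \eqref{equ:nu}, $(m-1)+(N-m)\nu^2=d/k$. The Cauchy--Schwarz inequality and
\eqref{equ:ab} give $(m-1)a^2+(N-m)b^2\ge k/d$. Since $a\ne b$, Jensen's
inequality shows that \eqref{equ:main} strictly improves the ETF bound
$N(N-1)f_s\bigl(\frac{k}{d(N-1)}\bigr)$ of \cite[Section 5]{CHS} for all
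$N>Z$.
\end{remark}

\section{Optimal configurations and tightness}

We begin with the frame properties of the minimizers just found.

\begin{theorem}[Trade-off]\label{thm:tradeoff}
Suppose that $k\ge2$, that $\Hb^k$ contains a maximal ETF, and that $N=mZ$
for an integer $m\ge2$. For $s\ge0$ let $X_s$ be any minimizer of $E_s$ on
$\Sc(d,N)$. Then $X_s$ is not tight, and
\begin{equation}\label{equ:tradeoff}
\xi(X_s)+\sqrt{\frac{Z-k}{d(N-Z)}}\;\Bigl\|X_sX_s^*-\frac NdI_d\Bigr\|_F=\frac kd .
\end{equation}
The coherence $\xi(X_s)$ is strictly decreasing in $s$, so the distance from
tightness is strictly increasing.
\end{theorem}

\begin{proof}
From $F'(b)=\nu F'(a)$ we get $b<a$, so $\xi(X_s)=a$. Moreover,
\begin{equation}\label{equ:ratio}
\frac{b}{\nu a}=\Bigl(\frac{1-b^2}{1-a^2}\Bigr)^{1+s/2}>1 .
\end{equation}
Thus \eqref{equ:ab} gives $1>a\,[(m-1)+(N-m)\nu^2]=ad/k$, and
$\varepsilon:=k/d-a$ is positive. By \eqref{equ:spec}, the traceless matrix
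$X_sX_s^*-\frac NdI_d$ has the eigenvalue $-\varepsilon$ with multiplicity
$N-Z$. Its other $Z-k$ eigenvalues coincide, so they equal
$\varepsilon(N-Z)/(Z-k)$. Its squared norm is therefore
$\varepsilon^2d(N-Z)/(Z-k)>0$, which gives \eqref{equ:tradeoff}.

Along the line defined by the first equation of \eqref{equ:ab}, the quotient
$F'(b)/F'(a)$ is strictly decreasing in $a$. At a point with $b<a$ it is also
strictly decreasing in $s$. It equals $\nu$ at $a=a_s$, so $a_s$ is strictly
decreasing.
\end{proof}

The left side of \eqref{equ:ratio} is less than $1/\nu$, so $a_s-b_s\to0$ as
$s\to\infty$. The limit of \eqref{equ:gram} is the Gram matrix of the optimal
packing of \cite{BC}.

The next two results assume neither divisibility nor the existence of an ETF.
It is classical that an ETF with $k\ge2$ has $N\le Z$, by Gerzon's bound for
its Naimark complement. We show that local optimality can take the place of
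equiangularity.

\begin{theorem}[Tight packings]\label{thm:gerzon}
Let $d\ge3$ and $k\ge2$. If a tight frame $X$ is a local minimizer of $\xi$
on $\Sc(d,N)$, then
\[
\xi(X)<\frac{\sqrt k}{d}\qquad\text{and}\qquad N\le Z .
\]
In particular, $\tau_{d,N}>\xi_{d,N}$ whenever $N>Z$.
\end{theorem}

\begin{proof}
Let $\mu:=\xi(X)>0$, and call $j\ne i$ a \emph{neighbor} of $i$ if
$|g_{ij}|=\mu$. Let $Y$ be a Naimark complement of $X$.

There is a nonempty set $\Cc$ of indices such that, for each $i\in\Cc$, the
neighbors of $i$ in $\Cc$ span $\Hb^d$. This is the core argument of
\cite{FJM,CCT}, which we recall. If there were no such set, we could order
the indices so that the neighbors $j>i$ of each $i$ fail to span. Choose a
unit vector $v_i$ orthogonal to them with
$\operatorname{Re}\langle x_i,v_i\rangle\ge0$. For $i=1,2,\dots$ in turn,
replace $x_i$ by $(x_i+\epsilon_iv_i)/\|x_i+\epsilon_iv_i\|$ with
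$\epsilon_i>0$ small enough. The denominator exceeds $1$, so this step leaves
$i$ without neighbors. At the end the coherence is below $\mu$, a
contradiction.

For $i\in\Cc$, tightness gives $d\mu^2\le\sum_{j\ne i}|g_{ij}|^2=k/d$. Hence
$\mu\le\sqrt k/d$.

Suppose that $\mu=\sqrt k/d$. Then each $i\in\Cc$ has exactly $d$ neighbors.
They lie in $\Cc$ and form a basis, and $x_i$ is orthogonal to the remaining
vectors. Since the vectors indexed by $\Cc$ span, $\Cc$ contains every index.
The neighbor graph is connected, because its components are mutually
orthogonal and each of them spans.

Let $O_i:=\{j:g_{ij}=0\}$, a set of size $k-1$. If $z\in\Hb^k$ is orthogonal
to $y_i$ and to all $y_j$ with $j\in O_i$, then $Y^*z\in\ker X$ is supported
on the neighbors of $i$, so $z=0$. Consequently
\begin{equation}\label{equ:basis}
\{y_j\}_{j\in O_i}\ \text{ is a basis of }\ y_i^\perp .
\end{equation}
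Let $\Wc$ be the real space of Hermitian $N\times N$ matrices $W$ over $\Hb$
with $W_{ij}=0$ unless $j\in O_i$. Its dimension is $N(k-1)/2$ over $\R$ and
$N(k-1)$ over $\C$. As $N\ge k+3$, we have $\dim\Wc>Z-1$.

The map $W\mapsto YWY^*$ sends $\Wc$ into the traceless Hermitian matrices,
and we claim that it is onto. If a Hermitian $B$ is orthogonal to its range,
then $y_j^*By_i=0$ for $j\in O_i$. By \eqref{equ:basis}, each $y_i$ is an
eigenvector of $B$. Neighbors are not orthogonal, so they have the same
eigenvalue. By connectedness $B$ is scalar, which proves the claim.

For $(W,\eta)\in\Wc\times\R$ near the origin, the block of
$M:=X^*X+W+\eta I_N$ on $(\ker X)^\perp$ is positive definite. Let
$\Sigma(W,\eta)$ be its Schur complement, a Hermitian operator on $\ker X$.
Then $\Sigma(0,0)=0$. The derivative of $\Sigma$ at the origin is the
compression of $W+\eta I_N$ to $\ker X$, and it is surjective by the claim.
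So the zero set of $\Sigma$ is locally a manifold of dimension
$\dim\Wc+1-Z\ge1$. At a nonzero point of this manifold, $M$ is positive
semidefinite of rank $d$, and $\tr(YMY^*)=N\eta$. Thus $\eta\ge0$. If
$\eta=0$, then $WY^*=MY^*=0$, and \eqref{equ:basis} gives $W=0$. Hence
$\eta>0$. It follows that $M/(1+\eta)$ is the Gram matrix of a configuration
near $X$ with coherence $\mu/(1+\eta)$, a contradiction.

We have shown that $\mu<\sqrt k/d$, so $\xi(Y)^2<1/k$ by
\eqref{equ:naimark}. We finish with the orthoplex argument of \cite{CHS96}.
The $N$ matrices $y_iy_i^*-\frac1kI_k$ have pairwise negative inner products
in a real space of dimension $Z-1$, and so $N\le Z$.
\end{proof}

\begin{remark}
The bound $N\le Z$ is attained by Naimark complements of maximal ETFs, for
instance by $28$ lines in $\R^{21}$. Four equally spaced lines in $\R^2$ show
that $d\ge3$ is needed, and the simplex is tight and optimal when $k=1$.
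\end{remark}

\begin{theorem}[Tight local minimizers]\label{thm:finite}
Let $s\ge0$ and $k\ge2$. No local minimizer of $E_s$ on $\Sc(d,N)$ is tight
if either
\[
\text{\rm(i)}\ \ d\ge\max\{7k^4,\ k\sqrt{s+4}\}\qquad\text{or}\qquad
\text{\rm(ii)}\ \ d\ge2k\cdot35^k .
\]
\end{theorem}

\begin{proof}
Let $X$ be a tight local minimizer with $d>k$, and let $Y$ be a Naimark
complement. Put $\gamma_{ij}:=y_i^*y_j$ and $u_{ij}:=|\gamma_{ij}|^2$. Then
$\sum_{j\ne i}u_{ij}=d/k$.

First we show that
\begin{equation}\label{equ:no01}
\text{no index $i$ has $u_{ij}\in\{0,1\}$ for all $j\ne i$.}
\end{equation}
Otherwise both values occur, because $d/k>0$ and $k\ge2$. Choose $l$ with
$u_{il}=0$. Then $x_i\perp x_l$, and every other $x_j$ is orthogonal to $x_i$
or to $x_l$. Rotating $x_i$ and $x_l$ in their plane by a small angle
$\theta$ replaces sums $f_s(t)+f_s(0)$ by
$f_s(t\cos^2\theta)+f_s(t\sin^2\theta)$, with $t>0$ at least once. By strict
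convexity this lowers the energy, which proves \eqref{equ:no01}.

The Lagrange equations say that $X\Omega=0$ for a Hermitian matrix $\Omega$
with off-diagonal entries $f_s'(|g_{ij}|^2)g_{ij}$. Hence $\Omega=Y^*BY$ with
$B$ Hermitian. Fix $\kappa$ with $\max_{i\ne j}u_{ij}\le\kappa\le1$, and put
\[
h(u):=\frac{f_s'(k^2u/d^2)-f_s'(0)}{f_s'(k^2\kappa/d^2)-f_s'(0)},\qquad
q_{ij}:=1-h(u_{ij})\quad(i\ne j).
\]
The Taylor series of $h$ has nonnegative coefficients and converges on
$[0,1]$, with $h(0)=0$ and $h(\kappa)=1$. So
$0\le1-u_{ij}/\kappa\le q_{ij}\le1$. By \eqref{equ:naimark}, some real linear
combination $C$ of $B$ and $I_k$ satisfies $y_i^*Cy_j=q_{ij}\gamma_{ij}$ for
$i\ne j$. Let $c_i:=y_i^*Cy_i$. Tightness of $Y$ gives
\begin{equation}\label{equ:c}
\sum_{j\ne i}q_{ij}u_{ij}=\frac dk\,c_i,\qquad
\frac Nk\|Cy_i\|^2=c_i^2+\sum_{j\ne i}q_{ij}^2u_{ij}.
\end{equation}
Thus $0\le c_i\le1$ and $\|Cy_i\|^2\le c_i$. The vector $Cy_i-c_iy_i$ is
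orthogonal to $y_i$ and has squared norm at most $c_i(1-c_i)$. Pairing it
with $y_j$ yields
\begin{equation}\label{equ:pair}
(q_{ij}-c_i)^2u_{ij}\le c_i(1-c_i)(1-u_{ij}),\qquad i\ne j .
\end{equation}
If $\kappa=1$, then every $c_i$ is positive, by \eqref{equ:no01} and
\eqref{equ:c}.

(i) Take $\kappa=1$. Then $q_{ij}u_{ij}\le4c_i$. This is clear if
$q_{ij}\le2c_i$, and otherwise it follows from \eqref{equ:pair} and
$1-u_{ij}\le q_{ij}$. Summing over $i$ and using \eqref{equ:c}, we get
$\max_jc_j\le\frac{4k}d\sum_ic_i$.

Consider the $N\times N$ matrices $H:=(h(u_{ij})\gamma_{ij})$,
$H_1:=(u_{ij}\gamma_{ij})$ and $\Delta:=\operatorname{diag}(c_i)$, and the
projection $Q:=I_N-\frac kNY^*Y$. We have $H=Y^*(I_k-C)Y+\Delta$, so
$QHQ=Q\Delta Q$. The Schur product theorem gives
$H\succeq h'(0)H_1\succeq0$. Also, $H_1$ is the Gram matrix of the tensors
$y_i\otimes y_i\otimes\overline{y_i}$, so its rank is at most $k^2(k+1)/2$.
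Therefore
\[
h'(0)\tr(QH_1)\le\frac{k^2(k+1)}2\max_jc_j\le\frac{2k^3(k+1)}d\sum_ic_i .
\]
On the other hand, $q_{ij}\le h'(1)(1-u_{ij})$, so by \eqref{equ:c},
\[
\tr(QH_1)=\frac kN\sum_{i\ne j}u_{ij}(1-u_{ij})\ge\frac{d}{Nh'(1)}\sum_ic_i .
\]
If $d\ge k\sqrt{s+4}$, then $h'(0)/h'(1)=(1-k^2/d^2)^{(s+4)/2}\ge1/2$ by
Bernoulli's inequality. Hence $d-k<d^2/N\le4k^3(k+1)$, and so $d<7k^4$.

(ii) Take $\kappa=\max_{i\ne j}u_{ij}$, say $\kappa=u_{12}$, and put
$\eta:=1-\kappa$. Since $q_{12}=0$, \eqref{equ:pair} gives $c_1\le\eta$. In
particular $\eta>0$, because $c_1>0$ when $\kappa=1$. By \eqref{equ:c}, the
indices $j\ne1$ with $q_{1j}\le2\eta$ carry at least half of the sum
$\sum_{j\ne1}u_{1j}=d/k$. So there are at least $d/(2k)$ of them, and each
has $u_{1j}\ge\kappa(1-2\eta)\ge1-3\eta$. After multiplication by unimodular
factors, these $y_j$ lie within $\sqrt{6\eta}$ of $y_1$. Their mutual
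distances are at least $(2-2\sqrt\kappa)^{1/2}\ge\sqrt\eta$. Comparing
volumes in $\R^{2k}$ gives $d/(2k)\le(1+2\sqrt6)^{2k}<35^k$.
\end{proof}

We do not expect the thresholds in Theorem~\ref{thm:finite} to be sharp.

\section{The cost of exact tightness}

We now measure the gap between $\tau_{d,N}$ and $\xi_{d,N}$. The first result
combines \eqref{equ:naimark}, Welch's bounds and the blow-up construction of
\cite{BC}. It shows that no procedure for making frames tight can preserve
coherence up to a constant factor.

\begin{theorem}[Worst case]\label{thm:price}
There are absolute constants $c,C>0$ such that for all $d\ge2$,
\[
c\sqrt{\log d}\le\sup_{N>d}\frac{\tau_{d,N}}{\xi_{d,N}}\le C\sqrt{\log d}.
\]
\end{theorem}

\begin{proof}
For the lower bound we may assume $d\ge4$. Let $k$ be the largest power of
two with $4^k\le d$, and let $N=d+k$. Theorem~\ref{thm:welch} in dimension
$k$ with $q=k$ gives $\xi_{k,N}\ge1/2$. By \eqref{equ:naimark},
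$\tau_{d,N}\ge k/(2d)$. Now let $H$ be a Hadamard matrix of order $k$, and
put
\[
S:=\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad
m:=\Bigl\lfloor\frac N{2k}\Bigr\rfloor\ge\frac N{4k}.
\]
The eigenvalues of $S$ are $\pm\sqrt k$, each with multiplicity $k$. So
$I-(m\sqrt k)^{-1}S\otimes J_m$ is positive semidefinite with unit diagonal
and nullity $k$. Extending it by an identity block to size $N$ gives a Gram
matrix of rank $d$. Hence $\xi_{d,N}\le4\sqrt k/N$ and
$\tau_{d,N}/\xi_{d,N}\ge\sqrt k/8$, where $k>\frac12\log_4d$.

For the upper bound we use Lemma~\ref{lem:harm}, with $C$ denoting various
absolute constants. If $N<2d$, then
$\tau_{d,N}=\frac kd\tau_{k,N}\le C\sqrt{k\log d}/d$, while
Theorem~\ref{thm:welch} with $q=1$ gives $\xi_{d,N}^2\ge k/(2d^2)$. If
$N\ge2d$, let $q$ be the largest integer in $[1,d]$ with $2d^q\le N$. Since
$\binom{d+q-1}q\le\min\{d^q,(2ed/q)^q\}$, Theorem~\ref{thm:welch} gives
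$\xi_{d,N}^2\ge q/(4ed)$. This suffices if $q=d$. If $q<d$, then
$N<2d^{q+1}\le d^{3q}$, and so $\tau_{d,N}^2\le Cq\log d/d$.
\end{proof}

We do not know whether the ratio is bounded in the range $N\ge2d$.

In the regime studied in \cite{CHS} the cost disappears. Let $D$ be the real
dimension of the space of lines in $\Hb^d$, with the metric
$\rho(x,y):=(1-|\langle x,y\rangle|^2)^{1/2}$. The frames of \cite{CHS} are
nearly tight and have the optimal order of separation. One can have exact
tightness together with the optimal constant.

\begin{theorem}[Fixed dimension]\label{thm:free}
For each $d\ge2$ there is a constant $C_d$ such that for all $N>d$,
\[
1-\tau_{d,N}^2\ge\bigl(1-C_dN^{-1/D}\bigr)\bigl(1-\xi_{d,N}^2\bigr).
\]
\end{theorem}

\begin{proof}
Equally spaced lines in $\R^2$ are tight, so we may assume that $D\ge2$ and
that $N$ is large. Put $\delta:=(1-\xi_{d,N}^2)^{1/2}$. A volume comparison
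gives $\delta=O(N^{-1/D})$.

Let $\Gamma$ be the group of signed permutation matrices modulo $\pm I_d$,
and let $n:=|\Gamma|$. Every orbit $\{gx\}_{g\in\Gamma}$ is a tight frame.
Let $v$ be the unit vector in the direction $(1,2,\dots,d)$, and for unit
vectors $x$ put
\[
\phi(x):=|\langle x,v\rangle|-\max_{g\ne1}|\langle x,gv\rangle| .
\]
Then $\phi(v)>0$, $|\phi(x)-\phi(y)|\le3\rho(x,y)$, and
$\phi(gx)\le-\phi(x)$ for $g\ne1$. Every orbit meets $\{\phi\ge0\}$, and on
that set $|\langle x,v\rangle|^2\ge1/d$.

Take a Grassmannian frame. After applying an element of $\Gamma$, at least
$N/n$ of its vectors have $\phi\ge0$. Map these by $x\mapsto x':=Tx/\|Tx\|$,
where $T:=I_d+\eta vv^*$ and $\eta:=12\sqrt d\,\delta/\phi(v)\le1$. Then
\[
\phi(x')\ge\frac{\eta\,|\langle x,v\rangle|\,\phi(v)}{2}\ge6\delta,\qquad
\rho(x',y')=\frac{\|Tx\wedge Ty\|}{\|Tx\|\,\|Ty\|}
\ge\frac{\delta}{(1+\eta)^2}=:\delta' .
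\]

There is a $K$, depending only on $d$, such that a $\delta/4$-separated set
has at most $K$ points within distance $\delta$ of any given $d+n$ lines. We
add $K$ spare points. Fix distinct unit vectors $w_1,\dots,w_K\perp v$, which
is possible since $D\ge2$. On each arc $v\cos\theta+w_l\sin\theta$,
$0<\theta<\pi/2$, choose a point with $\phi=3\delta$. Its parameter $\theta$
stays away from $0$ and $\pi/2$, so the spare points are at mutual distances
bounded below independently of $N$. Together with the points $x'$ they form a
$\delta'$-separated set $A$ with $|A|\ge N/n+K$, on which $\phi\ge3\delta$.
The properties of $\phi$ show that distinct translates $gA$ are at least
$2\delta$ apart.

Write $N=qn+r$ with $d\le r<d+n$. Let $R$ be a fixed tight frame of $r$
distinct lines, such as the harmonic frame with the $d$ consecutive
frequencies $-\frac{d-1}2,\dots,\frac{d-1}2$, whose Gram matrix is real. At
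most $K$ orbits of points of $A$ come within $\delta$ of $R$. The union of
$R$ with $q$ of the other orbits is a tight frame of $N$ vectors. For large
$N$ its separation is at least $\delta'=(1-O(N^{-1/D}))\delta$.
\end{proof}

\section{A numerical example}

Consider $12$ lines in $\R^9$. Here $k=3$, $Z=6$ and $m=2$, and the maximal
ETF consists of the six diagonals of the icosahedron. The system
\eqref{equ:ab} becomes
\[
b=\frac{1-a}{2\sqrt5},\qquad
\frac{1-a}{2a}=\Bigl(\frac{1-b^2}{1-a^2}\Bigr)^{1+s/2}.
\]
Table~\ref{tab} lists some solutions. By Theorem~\ref{thm:main}, each column
with finite $s$ describes the global minimizer.

\begin{table}[htb]
\caption{The optimal configurations of $12$ lines in $\R^9$.}\label{tab}
\begin{tabular}{c|ccccc}
 & $s=0$ & $s=2$ & $s=10$ & $s=100$ & $s\to\infty$\\ \hline
$\xi(X_s)=a_s$ & 0.316 & 0.302 & 0.271 & 0.208 & 0.183\\
$b_s$ & 0.153 & 0.156 & 0.163 & 0.177 & 0.183\\
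$\|X_sX_s^*-\frac43I_9\|_F$ & 0.075 & 0.131 & 0.264 & 0.530 & 0.639
\end{tabular}
\end{table}

\appendix
\section{}

\subsection{The Legendre transform of the Riesz kernel}
We use the following theorem of M\l{}otkowski and Penson \cite{MP}. For real
$p>1$ there is a probability measure $\omega$ on $[0,p^p(p-1)^{1-p}]$ with
$\int x^n\,d\omega=\binom{np}{n}$ for all integers $n\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $p:=s+2$ and $w=F'(t)$, and put $v:=w^2$ and $B:=1-t^2$. Then
\[
B=1-vB^p,\qquad \Psi'(w)=t=wB^{p/2}.
\]
By the implicit function theorem, $B$ is a real analytic function of $v\ge0$.
For small $v$, Lagrange inversion gives
\[
p\log B=\sum_{n\ge1}\frac1n\binom{np}n(-v)^n=-\int\log(1+xv)\,d\omega(x).
\]
By analyticity,
\begin{equation}\label{equ:B}
B^{p/2}=\exp\Bigl(-\frac12\int\log(1+xv)\,d\omega(x)\Bigr)
\qquad\text{for all }v\ge0 .
\end{equation}

The right side of \eqref{equ:B} equals $\int(1+xv)^{-1/2}d\varrho(x)$ for a
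probability measure $\varrho$ on the same interval. This is a case of the
Cifarelli--Regazzini identity \cite{CR}, and the proof is short. Suppose
first that $\omega=\sum\alpha_j\delta_{x_j}$ has finite support. Take
independent gamma variables $\zeta_j$ with shapes $\alpha_j/2$ and unit
scale. Their sum $\zeta$ has shape $1/2$ and is independent of
$U:=\sum x_j\zeta_j/\zeta$. Hence
\[
\prod_j(1+x_jv)^{-\alpha_j/2}=\E\,e^{-v\zeta U}=\E\,(1+vU)^{-1/2},
\]
and we let $\varrho$ be the law of $U$. In general, approximate $\omega$
weak* by finitely supported measures and take a weak* limit point of the
corresponding laws.

We have shown that $\Psi'(w)=\int w(1+xw^2)^{-1/2}d\varrho(x)$, and
integration in $w$ gives the formula. Finally, $\varrho\ne\delta_0$ because
$B$ is not constant.
\end{proof}

\subsection{Coherence of random harmonic frames}
The following estimate is standard. We include it because we need it for
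every pair of parameters.

\begin{lemma}\label{lem:harm}
For $1\le n<N$ we have $\tau_{n,N}\le\bigl(2\sqrt{n\log(2N)}+3\bigr)/n$.
\end{lemma}

\begin{proof}
It suffices to treat $\Hb=\R$ and $n\ge2$. Let $L:=\lfloor(N-1)/2\rfloor$,
and let $T$ be a uniformly random subset of $\{1,\dots,L\}$ of size
$\lfloor n/2\rfloor$. Form the matrix with columns $j=1,\dots,N$ and rows
$\sqrt{2/n}\cos(2\pi tj/N)$ and $\sqrt{2/n}\sin(2\pi tj/N)$ for $t\in T$. If
$n$ is odd, add the constant row $1/\sqrt n$. The columns form a tight frame
in $\Sc(n,N)$ with coherence at most $(2\max_l|\sigma_l|+1)/n$, where
\[
\sigma_l:=\sum_{t\in T}\cos(2\pi tl/N),\qquad 0<l<N .
\]
Since $|\sum_{t=1}^L\cos(2\pi tl/N)|\le1$, we have $|\E\sigma_l|\le1$.
Hoeffding's inequality for sampling without replacement \cite{H} gives
$\Pr(|\sigma_l-\E\sigma_l|\ge x)\le2e^{-x^2/n}$. Take $x=\sqrt{n\log(2N)}$
and sum over the $N-1$ values of $l$.
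\end{proof}

\end{document}
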